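# Curvature-Based Causal Learning for Panel Data Models without Never-Treated Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor methods for causal panel data use never-treated units to tell a treatment effect from a simultaneous change in the latent factors. This paper shows that, in the nonlinear factor model of Zhou, Han and Yu, curvature can do that job instead. A static effect translates the factor manifold without turning its tangent planes, so comparable periods can be found by matching tangent planes. Suppose that all $N$ units are treated at the same date within $T$ periods, that the unknown loadings are smooth with curvature $\kappa$, and that $N$ is not too small relative to $T$. We prove that the minimax rate for a unit-specific effect is
$$\min\{1,\;T^{-1/2}+(TN_\kappa)^{-1/2}\},\qquad N_\kappa=N\kappa^2\min(1,\kappa^2T).$$
The estimator does not use $\kappa$, and it is asymptotically normal when $N_\kappa\to\infty$. We also find the order of the error caused by departures from the model, and we allow for time-varying covariate effects.

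## 1 Introduction

Many policies reach every unit of a panel at once, directly or through spillovers. Linear factor models cannot evaluate them. If $Y_t=\Lambda F_t+\tau W_t+\varepsilon_t$, where $W_t$ indicates treatment, then replacing $(F_t,\tau)$ by $(F_t-uW_t,\tau+\Lambda u)$ leaves the data unchanged. Control units are the usual way to remove this ambiguity.

Zhou, Han and Yu [1] study the nonlinear model
$$Y_{it}=\phi_i(F_t)+g_t(X_i)+\tau_iW_{it}+\varepsilon_{it},\tag{1}$$
with unit-specific loadings $\phi_i$, covariate effects $g_t$ and static effects $\tau_i$. They assume that never-treated units exist, and their guarantee uses a constant fraction of the panel as controls. The ambiguity above, however, comes from linearity. *Does model (1) need never-treated units, and how much nonlinearity can replace them?*

Ignore covariates and noise for a moment. Pre-treatment columns lie on the $K$-dimensional manifold traced by $\phi=(\phi_1,\dots,\phi_N)^\top$, and post-treatment columns lie on its translate by $\tau$. The tangent plane describes how units move together locally, and translation does not change it. If distinct points have distinct tangent planes, the plane reveals the factor. The difference between two points with the same plane is then $\tau$.

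Our contributions are as follows.

- **Estimation without controls.** We estimate every $\tau_i$ with no restriction on $\tau$. The factors may change arbitrarily at the treatment date, provided they cover their ranges and the two ranges overlap.
- **A sharp rate.** We prove matching upper and lower bounds. For $N\asymp T$, consistency is possible if and only if $\kappa\gg T^{-3/4}$. The rate $T^{-1/2}$ is attainable if and only if $\kappa\gtrsim T^{-1/2}$.
- **Misspecification and covariates.** A model error of size $\delta$ costs $\delta/\kappa$, and this order is unavoidable. With unrestricted $g_t$, one control with the same covariates as the target unit suffices, whatever $K$ is.

**Related Work. (a) Panels with few or no controls.** Linear [2, 3, 4] and nonlinear [1, 5, 6] factor methods compare treated with untreated units. When controls may be affected, earlier work specifies the spillover structure [7], assumes that most units are unaffected [8, 9], or reports identified sets [10]. Botosaru, Giacomini and Weidner [11] handle universal treatment by forecasting, which restricts the time path of untreated outcomes. Zhou, Tang, Kong and Wang [12] need no unaffected outcome, and align latent states across treatment arms through a common ordering. An ordering cannot remove the linear ambiguity above. We know of no earlier rate, upper or lower, for identification by curvature.

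**(b) Sources of the ideas used here.** The closest observation is Bauer's [13]. Under a quadratic factor model, fitted linear loadings diverge between groups as their factor means separate. He treats this as a hazard for invariance tests, and we use it to measure the factor shift. That shape can determine a translation is familiar from curve and surface registration [14, 15]. Tangent spaces also appear in Feng's local principal components [5]. Our linear encoder follows [1, 16], and the final estimator uses time weights, as in [3]. The split-sample criterion and the $\sqrt N$ in the threshold have counterparts in the theory of many weak instruments [17, 18].

## 2 Methodology

### 2.1 Problem Setup

**Simultaneous Adoption.** Let $W_t=1\{t>T_0\}$. Call $\mathcal T_d=\{t:W_t=d\}$ regime $d$, for $d=0,1$. We first study
$$Y_{it}=\phi_i(F_t)+\tau_iW_t+\xi_{it}+\varepsilon_{it},\qquad \phi_i(x)=a_i+\lambda_i^\top x+\kappa\psi_i(x).\tag{2}$$
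Here $\kappa\in(0,1]$ measures nonlinearity, and $\tau_i$ is the total effect on unit $i$, including spillovers. The remainder satisfies $|\xi_{it}|\le\delta$ for a known $\delta\in[0,1]$. It may contain time variation in the effect or residual covariate effects. The exact model has $\delta=0$.

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, and $B(z,r)$ for a closed ball. For matrices with rows indexed by some or all units, put $\langle U,V\rangle=N^{-1}U^\top V$ and $\|U\|^2=\operatorname{tr}\langle U,U\rangle$. The matrix $\Lambda$ has rows $\lambda_i^\top$, and $J=\nabla\phi$ is the $N\times K$ Jacobian.

**Challenges.** When $\kappa$ is small, the differences between tangent planes are smaller than the error in estimating either plane. Errors in the estimated factors also pass through the linear part of $\phi$, which is much larger than the nonlinear part. The criterion below removes the leading contribution of both errors.

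### 2.2 The Tangent-Matching Estimator

The method uses a mesh $b$, given in Section 2.3, and constants $C_0$ (large) and $c_0,r$ (small). These constants depend only on $K$ and on the constants $\beta,L$ in the assumptions.

**Splitting the Panel.** Assign units independently and uniformly to three groups, marked by superscripts. From each regime draw two disjoint random sets of $m=\lceil\log T\rceil$ periods. Pool them across regimes into pilot sets $\mathcal P$ and $\mathcal P'$. Assign each remaining period of regime $d$ to a fold $\mathcal T_{d\ell}$, $\ell=1,2$, by a fair coin.

**Learning an Encoder.** Let $\Pi$ project onto the span of $\{Y^{(1)}_t:t\in\mathcal P'\}$. For $t,t'\in\mathcal P$ in the same regime, put $D_{tt'}=\Pi(Y_t^{(1)}-Y_{t'}^{(1)})$. Among matrices $M$ with $K$ rows and $|Mu|\le\|u\|$ for all $u$, let $\widehat M$ minimize
$$\max_{t,t'}\big\{\|D_{tt'}\|-C_0|MD_{tt'}|\big\}.\tag{3}$$
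The code of period $t$ is $Z_t=\widehat MY_t^{(1)}$.

**Fitting Decoders.** Partition $\mathbb R^K$ into cubic cells of side $b$, with a uniformly random offset. For a cell $A$ with center $z_A$, let $p_A(z)$ list the monomials of degree less than $\beta$ in $(z-z_A)/b$. Set
$$\Gamma_{Ad\ell}=\frac1{Tb^K}\sum_{t\in\mathcal T_{d\ell}}1\{Z_t\in A\}\,p_A(Z_t)p_A(Z_t)^\top .$$
Call $A$ *full* in regime $d$ if $\Gamma_{Ad\ell}\succeq c_0I$ for both folds. Let $\mathcal U_d$ be the closure of the union of these cells.

Fix a smooth probability density $k$ supported in $B(0,r)$. For $t\in\mathcal T_{d\ell}$ with $Z_t$ in a full cell $A$, define
$$w_t(z)=\frac1{Tb^K}\Big(\int_Ak(z'-z)p_A(z')\,dz'\Big)^{\!\top}\Gamma_{Ad\ell}^{-1}\,p_A(Z_t).$$
Set $w_t=0$ for all other periods. Thus $\sum_{t\in\mathcal T_{d\ell}}w_t(z)Y_{it}$ is a piecewise polynomial least-squares fit, smoothed by $k$.

**Matching Tangent Planes.** The estimated slopes are $\widehat S_{d\ell}=\sum_{t\in\mathcal T_{d\ell}}Y_t^{(2)}\nabla w_t(z_d)$. We compare their column spaces through
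$$Q(z_0,z_1)=\operatorname{tr}\Big\{\langle\widehat S_{11},\widehat S_{12}\rangle-\langle\widehat S_{11},\widehat S_{02}\rangle\langle\widehat S_{01},\widehat S_{02}\rangle^{-1}\langle\widehat S_{01},\widehat S_{12}\rangle\Big\}.\tag{4}$$
This is a residual sum of squares in which every product pairs different folds.

**Algorithm 1 (Tangent matching).**

1. Minimize $Q$ over pairs with $B(z_d,2r)\subset\mathcal U_d$ for $d=0,1$. Call the solution $(\tilde z_0,\hat z_1)$.
2. Minimize $Q(\cdot,\hat z_1)$ over $B(\tilde z_0,r)$. Call the solution $\hat z_0$.
3. Put $\omega_t=w_t(\hat z_1)/2$ on $\mathcal T_1$ and $\omega_t=-w_t(\hat z_0)/2$ on $\mathcal T_0$. If an earlier step is undefined, use the weights of the difference between post- and pre-treatment means.
4. Return $\hat\tau_i=\sum_t\omega_tY_{it}$ for units in group 3. Rotate the groups to cover all units.

### 2.3 Theoretical Properties

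Fix $K$, $L\ge1$ and $\beta>\max(2,K/2)$, and let $\mathcal X=[-2,2]^K$.

**Assumption 1 (Noise).** The $\varepsilon_{it}$ are independent and centered, with sub-Gaussian norm at most $L$. All other terms in (2) are nonrandom.

**Assumption 2 (Partial overlap).** There are closed convex sets $\Omega_0,\Omega_1\subset[-1,1]^K$ whose intersection contains a ball of radius $1/L$, with $F_t\in\Omega_d$ for $t\in\mathcal T_d$. Every axis-parallel cube $A\subset\Omega_d$ of side at least $T^{-1/K}\log^2T$ contains $F_t$ for at least $T\operatorname{vol}(A)/L$ periods $t\in\mathcal T_d$.

**Assumption 3 (Smoothness).** For all $i$, $|\lambda_i|\le L$ and $\|\psi_i\|_{C^\beta(\mathcal X)}\le L$.

**Assumption 4 (Pervasiveness).** Some $M\in\mathbb R^{K\times N}$ with entries bounded by $L/N$ satisfies $|M\phi(x)-M\phi(y)|\ge|x-y|/L$ on $\mathcal X$.

**Assumption 5 (Curvature).** For all $x,y\in\mathcal X$,
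$$\min_{H\in\mathbb R^{K\times K}}\|J(y)-J(x)H\|\ge\kappa|x-y|/L.$$

The sets $\Omega_d$ and the matrix $M$ are unknown. Assumption 2 ignores the order of periods within a regime, so it allows serial dependence and trends. Random factors independent of the noise are covered by conditioning. Assumption 4 is the strong-factor, exact-recovery form of the pervasiveness condition in [1].

Assumption 5 says that the tangent plane turns at rate $\kappa$. It holds if one aggregate of the units responds quadratically, and it holds for sufficiently rich random loadings.

**Proposition 1.** *(i) There is $\epsilon_K>0$ with the following property. Suppose $M$ has entries bounded by $L/N$, and $\pi\in\mathbb R^N$ has $\|\pi\|\le L$. If $M\phi$ and $\langle\pi,\phi\rangle/\kappa$ are within $\epsilon_K$ of $x$ and $|x|^2/2$ in $C^2(\mathcal X)$, then Assumptions 4–5 hold with constant $C_KL$.*

*(ii) Draw the $\phi_i$ independently from a fixed law on a bounded subset of $C^\beta(\mathcal X)$, with the $C^2$ topology. Suppose the closed linear span of differences of support points contains the quadratic polynomials. Then Assumptions 3–5 hold with $\kappa=1$ and a fixed $L$, with probability tending to one.*

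An example of (ii) is $\sin(u_i^\top x+\vartheta_i)$ with $(u_i,\vartheta_i)$ uniform on $[-1,1]^K\times[0,2\pi]$.

Let $T\to\infty$, and suppose that
$$N\ge T^\alpha/L\quad\text{for a fixed }\alpha\text{ with }\ \frac{\max(K,\beta+1)}{2\beta}<\alpha<1.\tag{5}$$
This covers every sequence with $N\gtrsim T$. Fix $\theta$ with $1/(2\beta)<\theta<\min(\alpha/K,\alpha-1/2)$, and take $b=T^{-\theta}+\sqrt\delta$. Define
$$N_\kappa=N\kappa^2\min(1,\kappa^2T),\qquad \gamma=\min\Big\{1,\ \frac1{\sqrt{TN_\kappa}}+\frac\delta\kappa\Big\}.$$
Both $\kappa$ and $\delta$ may vary with $T$.

**Theorem 1.** *Under (5), the following hold uniformly over models satisfying Assumptions 1–5.*

*(i) The weights balance all smooth functions of the factors:*
$$\sup_{\|f\|_{C^\beta}\le1}\Big|\sum_t\omega_tf(F_t)\Big|=O_{\mathbb P}(\gamma)+o_{\mathbb P}(T^{-1/2}).$$

*(ii) For each unit, $\hat\tau_i-\tau_i=O_{\mathbb P}(T^{-1/2}+\gamma)$. Moreover,*
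$$\max_i|\hat\tau_i-\tau_i|=O_{\mathbb P}\big(\sqrt{\log N/T}+\gamma\big).$$

*(iii) Suppose $N_\kappa\to\infty$, $\delta=o(\kappa/\sqrt T)$ and $\operatorname{Var}\varepsilon_{it}\ge1/L$. Let $\hat\varepsilon_{it}$ be $Y_{it}$ minus the mean outcome of unit $i$ over periods in the same regime, fold and cell. Then*
$$\frac{\hat\tau_i-\tau_i}{(\sum_t\omega_t^2\hat\varepsilon_{it}^2)^{1/2}}\ \Rightarrow\ \mathcal N(0,1).$$

**Theorem 2.** *Suppose each regime has at least $T/4$ periods, the noise is standard Gaussian, and $L\ge L_0(K,\beta)$. There is $c>0$ such that, for all large $T$ and all $N>K$, $\kappa$ and $\delta$,*
$$\inf_{\tilde\tau_1}\ \sup\ \mathbb P\big\{|\tilde\tau_1-\tau_1|\ge c(T^{-1/2}+\gamma)\big\}\ge1/3.$$
*The infimum is over all estimators, and the supremum is over models satisfying Assumptions 1–5.*

In a linear model with known strong loadings, $N_1$ controls determine the mean factor shift to order $(TN_1)^{-1/2}$. In this sense, curvature is worth $N_\kappa$ control units.

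**Remark 1 (Two thresholds).** Let $\delta=0$ and assume (5). Uniform consistency is possible exactly when $\kappa^2T\sqrt N\to\infty$. The rate $T^{-1/2}$, which cannot be improved even with observed factors, is attainable exactly when $N_\kappa\gtrsim1$. For $N\asymp T$ and $T^{-3/4}\ll\kappa\ll T^{-1/2}$, the effects can be estimated although no single unit's nonlinearity is detectable in Gaussian noise. When $\kappa^2T\sqrt N\to0$, the proof of Theorem 2 exhibits a curved panel that cannot be told from a linear one.

We now return to model (1) with $W_{it}=W_t$, where a never-treated unit has $\tau_i=0$. Replacing $(\tau_i,g_t)$ by $(\tau_i+f(X_i),g_t-W_tf)$ leaves the data unchanged. An unrestricted $g_t$ therefore hides the part of $\tau$ that is a smooth function of the covariates, including its mean. Contrasts that remove this part can still be estimated.

**Corollary 1.** *In model (1), suppose (5) and Assumptions 1–3 hold, $X_i\in[0,1]^P$, and $\|g_t\|_{C^\beta}\le L$. Let $v\in\mathbb R^N$ have $\sum_i|v_i|\le L$ and at most $N/2$ nonzero entries. Suppose the local contrasts of the other units, defined in Appendix A.2, satisfy Assumptions 4–5. Then the weights computed from those contrasts satisfy*
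$$\sum_t\omega_tv^\top Y_t-v^\top\tau=O_{\mathbb P}\Big(\frac1{\sqrt T}+\frac1{\sqrt{TN_\kappa}}+\frac{N^{-\beta/P}}\kappa+\max_t\Big|\sum_iv_ig_t(X_i)\Big|\Big).$$
*For the loadings of Proposition 1(ii), the condition on the contrasts holds with probability tending to one.*

**Remark 2 (Comparison with [1]).** For $N\asymp T$, the bound in [1] on $|\hat\tau_i-\tau_i|$ is at best $T^{-1/6}$, with order $N$ controls. If $\kappa\asymp1$ and $\beta\ge P/2$, Corollary 1 gives $T^{-1/2}$ with a single control $j$ such that $X_j=X_i$. The assumptions are not nested, since [1] permits weaker factors and less smoothness and needs no curvature.

## 3 Discussion of Limitations and Extensions

The result exchanges control units for a stable factor manifold of known dimension and a nearly static effect. A new shock that switches on at the treatment date and stays constant is indistinguishable from $\tau$. The term $\delta/\kappa$ also shows that weak curvature magnifies model error, so it belongs in any sensitivity analysis.

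Assumption 5 is a sufficient condition. It excludes odd loadings on a symmetric domain, where the tangent planes at $x$ and $-x$ coincide. Matching whole patches might cover such cases. We have not determined the rate when (5) fails or when $\beta\le\max(2,K/2)$. The estimator is optimal in rate only, and we report no numerical experiments.

## Appendix A: Supplementary Properties and Proofs

### A.1 Preliminary

We argue along an arbitrary sequence of models, which gives uniformity. Constants $c,C$ depend only on fixed parameters. Gradients are row vectors, and $\nu=\min(1,\beta-2)$.

Every derivative of $w_t$ of fixed order is $O(1/T)$. Least squares reproduces constants, so we always have
$$\sum_{t\in\mathcal T_1}\omega_t=1=-\sum_{t\in\mathcal T_0}\omega_t,\qquad|\omega_t|\le C/T.\tag{S.1}$$
Theorem 1(i) is therefore immediate along any subsequence on which $\gamma$ stays away from zero. In its proof and in the lemmas, we may assume $\gamma\to0$. Then $b\to0$, and the choice of $\theta$ gives $\delta+\sqrt{\log T/N}=o(b)$ and
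$$\zeta:=b^\beta+\frac{\log T}{Nb}+\frac1{\sqrt{NTb^K}}+\frac\delta\kappa=o(T^{-1/2})+O(\delta/\kappa).\tag{S.2}$$

Put $h=\widehat M\phi^{(1)}$ and $h_d=h+d\,\widehat M\tau^{(1)}$. By Lemma 2 below, $h_d$ is bi-Lipschitz on the open $r_0$-neighborhood $\Omega_d^+$ of $\Omega_d$, for a constant $r_0>0$. Let $\chi_d$ be its inverse.

For $x$ at distance less than $r_0/2$ from $\Omega_0\cup\Omega_1$ and for $|u|\le r$, let $x\oplus u$ be the unique point of $B(x,r_0/2)$ with $h(x\oplus u)=h(x)+u$. This point exists when $r$ is small, and it does not depend on the regime. Define
$$\mathcal Df(x)=\int k(u)\,[\nabla f(\nabla h)^{-1}](x\oplus u)\,du,\qquad S=\mathcal D\phi^{(2)},\qquad E_{d\ell}(z)=\sum_{t\in\mathcal T_{d\ell}}\varepsilon_t^{(2)}\nabla w_t(z).$$
Let $\hat f_{d\ell}$ be the piecewise polynomial fit on $\mathcal U_d$ of the responses $f(F_t)$ on $Z_t$, for $t\in\mathcal T_{d\ell}$. Call a pair $(z_0,z_1)$ *admissible* if $B(z_d,r)\subset\mathcal U_d$ for both $d$.

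### A.2 Covariate Adjustment

*Proof of Corollary 1.* Let $R$ be the dimension of the polynomials of degree less than $\beta$ on $\mathbb R^P$. Cut $[0,1]^P$ into $\lfloor(N/(4R))^{1/P}\rfloor^P$ equal cubes. Within each cube, arrange the units with $v_i=0$ into disjoint blocks of size $R+1$. At most $N/4$ are left over, so the number of blocks is of order $N$.

Each block carries a vector $u$ with $\sum_i|u_i|=1$ that annihilates these polynomials at its covariate values. Its *local contrast* is $\sum_iu_iY_{it}$. By Taylor's theorem, the contrasts follow (2) with $\delta=CN^{-\beta/P}$, and they inherit Assumptions 1–3. Their weights are independent of the variables $v^\top\varepsilon_t$. Theorem 1(i) and (S.1) give the bound.

For the last claim, note that the positive and negative entries of $u$ sum to $1/2$ and $-1/2$. Fix support points $f,f'$. With probability bounded below, all positively weighted units of a block have loadings near $f$, and all negatively weighted units have loadings near $f'$. Hence a positive fraction of the contrasts have loadings near $(f-f')/2$. The proof of Proposition 1(ii) now applies. ∎

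### A.3 Proof of Theorem 1

Work on the events of Lemmas 1–4, and condition on all splits, the grid and the data of group 1. In Steps 1–3, rows are those of group 2. For an admissible pair put
$$x=\chi_0(z_0),\qquad y=\chi_1(z_1),\qquad s=|x-y|.$$
By Lemma 4, $x$ and $y$ lie within $Cb$ of $\Omega_0$ and $\Omega_1$, respectively. All stochastic bounds below are uniform over admissible pairs. Put
$$e_1=\kappa\zeta+(NT)^{-1/2},\qquad e_2=(T\sqrt N)^{-1}.$$

**Step 1: Expansion of the slopes.** For any $z$, define
$$\mathcal R_{d\ell}f(z)=-\int_{\mathcal U_d}(\hat f_{d\ell}-f\circ\chi_d)(z')\,\nabla k(z'-z)\,dz'.$$
By Lemma 4, this function and its gradient are $O_{\mathbb P}(\zeta)\|f\|_{C^\beta}$. Since $\chi_d(z_d+u)=\chi_d(z_d)\oplus u$, integration by parts gives
$$\sum_{t\in\mathcal T_{d\ell}}f(F_t)\nabla w_t(z_d)=\mathcal Df(\chi_d(z_d))+\mathcal R_{d\ell}f(z_d).$$
Constants contribute zero, so $a_i$ and $\tau_i$ drop out:
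$$\widehat S_{d\ell}=S(\chi_d(z_d))+\Lambda\,\mathcal R_{d\ell}\mathrm{id}(z_d)+\Xi_{d\ell}(z_d)+E_{d\ell}(z_d).$$
Here $\Xi_{d\ell}=\kappa\mathcal R_{d\ell}\psi+\sum_{t\in\mathcal T_{d\ell}}\xi_t\nabla w_t$ has norm and Lipschitz constant $O_{\mathbb P}(\kappa\zeta)$.

Call a matrix $U$ *negligible* if
$$\|U\|=O_{\mathbb P}(\kappa\zeta),\qquad \sup_{d,\ell,z}|\langle U,E_{d\ell}(z)\rangle|=O_{\mathbb P}(\kappa\zeta/\sqrt{NT}).$$
By Lemmas 3(ii) and 5(ii), both $\Xi_{d\ell}(z_d)$ and $\{\Lambda-S(x)\nabla h(x)\}\mathcal R_{d\ell}\mathrm{id}(z_d)$ are negligible. With $\Theta_{d\ell}=\nabla h(x)\mathcal R_{d\ell}\mathrm{id}(z_d)=O_{\mathbb P}(\zeta)$, we obtain
$$\widehat S_{d\ell}=S(\chi_d(z_d))+S(x)\Theta_{d\ell}+E_{d\ell}(z_d)+\text{negligible}.\tag{S.3}$$

Write $S(y)=S(x)H+\Delta$ as in Lemma 3(iii), and set
$$H_\ell=(I+\Theta_{0\ell})^{-1}(H+\Theta_{1\ell})=I+O_{\mathbb P}(s+\zeta).$$
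The terms involving $S(x)$ then cancel in
$$D_\ell:=\widehat S_{1\ell}-\widehat S_{0\ell}H_\ell=\Delta+E_{1\ell}(z_1)-E_{0\ell}(z_0)H_\ell+\text{negligible}.\tag{S.4}$$

**Step 2: Expansion of the criterion.** Let $f(\cdot)=\langle E_{d\ell}(z),\phi(\cdot)\rangle$. Lemma 5(ii), applied to the first and second derivatives of $\phi$, gives
$$\sup|\nabla f|=O_{\mathbb P}(1/\sqrt{NT}),\qquad\sup|\nabla^2f|=O_{\mathbb P}(\kappa/\sqrt{NT}).$$
We have $\mathcal Df=\langle E_{d\ell}(z),S\rangle$ and $\Delta=S(y)-S(x)-S(x)(H-I)$. Lemma 3 therefore gives
$$\langle E_{d\ell}(z),S(x)\rangle=O_{\mathbb P}(1/\sqrt{NT}),\qquad\langle E_{d\ell}(z),\Delta\rangle=O_{\mathbb P}(\kappa s/\sqrt{NT}).\tag{S.5}$$

The matrix inside the trace in (4) is bilinear in $(\widehat S_{11},\widehat S_{12})$. It vanishes if the first argument is $\widehat S_{01}H_1$ or the second is $\widehat S_{02}H_2$. Hence
$$Q=\operatorname{tr}\big\{\langle D_1,D_2\rangle-\langle D_1,\widehat S_{02}\rangle\langle\widehat S_{01},\widehat S_{02}\rangle^{-1}\langle\widehat S_{01},D_2\rangle\big\}.$$
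Use (S.3)–(S.5), Lemma 5(i) and $\langle S(x),\Delta\rangle=0$. The inverted matrix is $\langle S(x),S(x)\rangle+o_{\mathbb P}(1)$, and each factor beside it is $O_{\mathbb P}(e_1)$. Expanding $\langle D_1,D_2\rangle$ with the same bounds yields
$$Q(z_0,z_1)=\|\Delta\|^2+V(z_0,z_1)+O_{\mathbb P}\big(\kappa se_1+e_1^2+(s+\zeta)e_2\big),\tag{S.6}$$
where
$$V(z_0,z_1)=\operatorname{tr}\langle E_{11}(z_1)-E_{01}(z_0),\,E_{12}(z_1)-E_{02}(z_0)\rangle .$$
By Lemma 5(i), $V$ and its gradient are $O_{\mathbb P}(e_2)$. By Lemma 3(iii), $\|\Delta\|\asymp\kappa s$.

**Step 3: The matching error.** Lemma 4(i) supplies a pair with $s=0$ that is feasible in the first minimization. By (S.6), the minimizing pair satisfies
$$\kappa^2s^2=O_{\mathbb P}(\kappa se_1+e_1^2+e_2).$$
Since $\gamma\to0$, both $e_1/\kappa$ and $e_2/\kappa^2$ vanish. Thus $s=o_{\mathbb P}(1)$ for that pair.

Let $\hat y=\chi_1(\hat z_1)$ and $z_0^*=h_0(\hat y)$. With probability tending to one, $\hat y\in\Omega_0^+$ and $z_0^*\in B(\tilde z_0,r)$. So $z_0^*$ is feasible in the second minimization, and it has $s=0$.

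Put $\hat x=\chi_0(\hat z_0)$ and $\hat s=|\hat x-\hat y|$. The values of $V(\cdot,\hat z_1)$ at $\hat z_0$ and $z_0^*$ differ by $O_{\mathbb P}(\hat se_2)$. Comparing (S.6) at these two points gives
$$\kappa^2\hat s^2=O_{\mathbb P}\big(\kappa\hat se_1+e_1^2+(\hat s+\zeta)e_2\big).$$
Because $\sqrt{\zeta e_2}/\kappa\le\zeta+e_2/\kappa^2$, it follows from (S.2) that
$$\hat s=O_{\mathbb P}\Big(\zeta+\frac1{\kappa\sqrt{NT}}+\frac1{\kappa^2T\sqrt N}\Big)=O_{\mathbb P}(\gamma)+o_{\mathbb P}(T^{-1/2}).$$

**Step 4: Balance and inference.** By Lemmas 4(ii) and 3(i), uniformly over $\|f\|_{C^\beta}\le1$,
$$\sum_t\omega_tf(F_t)=\int k(u)\{f(\hat y\oplus u)-f(\hat x\oplus u)\}\,du+O_{\mathbb P}(\zeta)=O_{\mathbb P}(\hat s+\zeta).$$
This proves (i). By (S.1) and $\delta\le\gamma$, uniformly over group 3,
$$\hat\tau_i-\tau_i=\sum_t\omega_t\varepsilon_{it}+O_{\mathbb P}(\gamma)+o_{\mathbb P}(T^{-1/2}).$$
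The weights are independent of this group's noise. The sum is therefore conditionally sub-Gaussian with norm $O(T^{-1/2})$, which proves (ii).

For (iii), the remainder is $o_{\mathbb P}(T^{-1/2})$, and (S.1) gives $\sum_t\omega_t^2\asymp1/T$. Lyapunov's theorem applies conditionally on the weights. A full cell contains at least $c_0Tb^K$ periods of each fold, and their factors differ by $O(b)$. Hence
$$\max_{t:\,\omega_t\ne0}|\hat\varepsilon_{it}-\varepsilon_{it}|=O_{\mathbb P}\big(b+\sqrt{\log T/(Tb^K)}\big)=o_{\mathbb P}(1).$$
With Chebyshev's inequality, this gives $T\sum_t\omega_t^2(\hat\varepsilon_{it}^2-\operatorname{Var}\varepsilon_{it})=o_{\mathbb P}(1)$, and (iii) follows. ∎

### A.4 Proof of Theorem 2

We use Le Cam's method. Suppose two mixtures of models have values of $\tau_1$ that differ by $s$, and their total variation distance is at most $1/3$. Then every estimator errs by at least $s/2$, with probability at least $1/3$, in one of the models.

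**Construction.** Let $\Omega_0=[-1/2,1/2]^K$. Choose $U_t\in\Omega_0$ so that each regime includes a regular grid of $\lfloor(T/4)^{1/K}\rfloor^K$ points. For $s\in[0,1/4]$ and $\mathbf e=(1,0,\dots,0)^\top$, set
$$F_t=U_t-sW_t\mathbf e,\qquad\Omega_1=\Omega_0-s\mathbf e.$$
Form $K+1$ blocks of $\lfloor N/(K+1)\rfloor$ units, with unit 1 in the first. Leftover units have mean zero.

- In block $j\le K$, set $\phi_i(x)=x_j$ and $\tau_i=s\,1\{j=1\}$.
- In the last block, set $\phi_i(x)=\kappa\sigma_i|x|^2/2$ and $\tau_i=-\kappa\sigma_is^2/2$, with signs $\sigma_i=\pm1$.

Proposition 1(i), applied to block averages and the signed average of the last block, verifies Assumptions 4–5. Assumptions 1–3 also hold for large $L$.

Take $\xi=0$. The law of the first $K$ blocks does not depend on $s$. A row of the last block has mean $\sigma_i\mu(s)$, where
$$\mu_t(s)=\kappa\big(|U_t|^2/2-sW_tU_{t1}\big),\qquad|\mu(s)|\le C\kappa\sqrt T,\qquad|\mu(s)-\mu(0)|\le s\kappa\sqrt T.$$

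**The curvature term.** Draw the signs independently and uniformly. Each row of the last block then has law $\frac12\mathcal N(\mu,I)+\frac12\mathcal N(-\mu,I)$. Its Fisher information for $\mu$ in a unit direction $u$ is at most 1, the information when the sign is observed. The score is $u^\top Y\tanh(\mu^\top Y)-u^\top\mu$. For $|\mu|\le1$, its variance is at most $\mathbb E(u^\top Y)^2(\mu^\top Y)^2\le C|\mu|^2$. The information is thus at most $C\min(1,|\mu|^2)$.

Hellinger distance is at most the integral of the square root of the information along a segment, and its square is subadditive over independent rows. The squared Hellinger distance between the experiments with parameters $s$ and $0$ is therefore at most
$$CN\,s^2\kappa^2T\min(1,\kappa^2T)=Cs^2TN_\kappa .$$
Choosing $s=c\min\{1,(TN_\kappa)^{-1/2}\}$ gives the first lower bound. The segment from $0$ to $\mu(0)$ similarly gives squared distance at most $CTN_\kappa$ from a linear model, as claimed in Remark 1.

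**The other terms.** Take all $\sigma_i=1$ and $s=\min(1/4,\delta/\kappa)$. Add $\xi_{it}=\kappa sW_tU_{t1}$ in the last block. The data then have exactly the law obtained with $s=0$ and $\xi=0$. Finally, changing only $\tau_1$ by $c/\sqrt T$ costs Kullback–Leibler divergence at most $c^2/2$. The largest of the three separations has order $T^{-1/2}+\gamma$. ∎

### A.5 Technical Lemmas

*Proof of Proposition 1.* (i) In this proof put $h=M\phi$ and $f=\langle\pi,\phi\rangle/\kappa$. Assumption 4 holds because $h-\mathrm{id}$ has a small Lipschitz constant. Let $U=J(y)-J(x)H$ and $s=|x-y|$. Then
$$MU=\nabla h(y)-\nabla h(x)+\nabla h(x)(I-H),$$
$$\langle\pi,U\rangle/\kappa=\nabla f(y)-\nabla f(x)+\nabla f(x)(I-H).$$
The first identity gives $|I-H|\le C_K(L\|U\|+\epsilon_Ks)$. The second gives $(1-C_K\epsilon_K)s\le L\|U\|/\kappa+C_K|I-H|$. For small $\epsilon_K$, they imply $\kappa s\le C_KL\|U\|$.

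(ii) Approximate $x_1,\dots,x_K$ and $|x|^2/2$ within $\epsilon_K/(2K)$ by finite linear combinations of support points. With probability tending to one, any fixed neighborhood of each such point contains a fraction of the loadings that is bounded below. Replace each support point by the average of the loadings in a small enough neighborhood. This produces $M$ and $\pi$ as in (i). ∎

**Lemma 1.** *With probability tending to one, each group satisfies Assumptions 4–5 with a larger constant.*

*Proof.* Since $\beta>2$, the triples $(NM_{\cdot i},\lambda_i,\psi_i)$ lie in a fixed compact subset of $\mathbb R^{2K}\times C^2(\mathcal X)$. Cut this set into finitely many pieces of arbitrarily small diameter. Each group receives one third of the units in each piece, up to $o_{\mathbb P}(N)$. For any family of uniformly bounded and uniformly Lipschitz functions of the triple, group sums therefore equal one third of the full sums, with uniform error $o_{\mathbb P}(N)$.

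Apply this to $NM_{\cdot i}\{\phi_i(x)-\phi_i(y)\}/s$, where $s=|x-y|$. It gives Assumption 4, and hence $\|J(x)u\|\ge c|u|$, within each group. For Assumption 5, write $H=I+\kappa sH'$, so that
$$\frac{J(y)-J(x)H}{\kappa s}=\frac{\nabla\psi(y)-\nabla\psi(x)}s-J(x)H'.$$
When $|H'|$ exceeds a constant, the right side has norm at least 1 within each group. For bounded $H'$, apply the preceding approximation to the squared lengths of its rows. ∎

**Lemma 2.** *There are $c,r_0>0$ such that, with probability tending to one, $|h(x)-h(y)|\ge c|x-y|$ on $\Omega_d^+$ for $d=0,1$. Consequently, the image under $h_d$ of any ball $B(x,\rho)\subset\Omega_d^+$ contains $B(h_d(x),c\rho)$, and $\chi_d$ has bounded $C^\beta$ norm on balls in its domain.*

*Proof.* Rows are those of group 1. By convexity, for every $x\in\Omega_d$ and small $\epsilon$, the set $\Omega_d\cap B(x,\epsilon)$ contains a ball of radius $c\epsilon$. By Assumption 2, the number of regime-$d$ periods of either pilot set with factors in $B(x,\epsilon)$ diverges in probability.

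The average of the corresponding columns from $\mathcal P'$ lies in the range of $\Pi$. It is within $C\epsilon+\delta+o_{\mathbb P}(1)$ of $\phi(x)+d\tau$. Using a finite $\epsilon$-net and then letting $\epsilon\downarrow0$ gives
$$\sup_{x,y\in\Omega_d}\|(I-\Pi)(\phi(x)-\phi(y))\|=o_{\mathbb P}(1).$$
Also $\mathbb E\sum_{t\in\mathcal P}\|\Pi\varepsilon_t\|^2\le Cm^2/N\to0$. Hence $\|D_{tt'}-\{\phi(F_t)-\phi(F_{t'})\}\|=o_{\mathbb P}(1)$ uniformly.

For large $C_0$, a constant multiple of the matrix from Lemma 1 is feasible in (3) and attains the value $o_{\mathbb P}(1)$. So does the minimizer. The pilot factors are $o_{\mathbb P}(1)$-dense in $\Omega_d$, so
$$|h(x)-h(y)|\ge c|x-y|-o_{\mathbb P}(1)\quad\text{uniformly on }\Omega_d.\tag{S.7}$$

The first two derivatives of $h$ are bounded. Apply (S.7) to diameters of the balls of radius $c\epsilon$ above. This gives $|\nabla h(x)u|\ge c-C\epsilon-o_{\mathbb P}(1)/\epsilon$ for unit $u$ and $x\in\Omega_d$. For small $r_0$, the smallest singular value of $\nabla h$ is thus bounded below on $\Omega_d^+$.

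Taylor's theorem now proves the claimed inequality for $|x-y|\le\ell_0$, where the constant $\ell_0$ does not shrink with $r_0$. For $|x-y|>\ell_0$, use (S.7) at the nearest points of $\Omega_d$, and take $r_0$ small relative to $\ell_0$. The remaining claims follow from the inverse function theorem. ∎

**Lemma 3.** *Let $r$ be small enough. Let $x,y$ be within $r_0/4$ of $\Omega_0\cup\Omega_1$, and put $s=|x-y|$. Rows are those of group 2.*

*(i) We have $|x\oplus u-y\oplus u|\le Cs$. If $|\nabla f|\le\rho$ and $|\nabla^2f|\le\kappa\rho$ on $\mathcal X$, then $|\mathcal Df(x)|\le C\rho$ and $|\mathcal Df(x)-\mathcal Df(y)|\le C\kappa\rho s$.*

*(ii) The eigenvalues of $\langle S(x),S(x)\rangle$ lie in $[c,C]$. The map $\Lambda-S\nabla h$ has norm and Lipschitz constant at most $C\kappa$.*

*(iii) We can write $S(y)=S(x)H+\Delta$ with $\langle S(x),\Delta\rangle=0$, $|H-I|\le C\kappa s$ and $c\kappa s\le\|\Delta\|\le C\kappa s$.*

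*Proof.* The constants in this proof do not depend on $r$.

(i) We have $|x\oplus u-x|\le Cr$, which settles the first claim when $s\ge r$. Otherwise $x,y,x\oplus u,y\oplus u$ lie in one $\Omega_d^+$, and Lemma 2 applies to $h(x\oplus u)-h(y\oplus u)=h(x)-h(y)$. The bounds on $\mathcal Df$ follow because $\nabla h$ is $C\kappa$-Lipschitz on $\mathcal X$.

(ii) Put $G=J(\nabla h)^{-1}$. By Lemmas 1–2, $\|G(x)u\|\asymp|u|$. Both $G$ and $S$ are $C\kappa$-Lipschitz, and $\|S-G\|\le C\kappa r$. Since $G\nabla h=\Lambda+\kappa\nabla\psi$, the claims follow.

(iii) The derivative of $G$ is bounded by $C\kappa$ and is $\nu$-Hölder with constant $C\kappa$. Moreover,
$$\partial_x(x\oplus u)=\nabla h(x\oplus u)^{-1}\nabla h(x)=I+O(r).$$
Differentiating under the integral gives $\|\nabla(S-G)\|\le C\kappa r^\nu$. Integrate this bound along the segment if $s<r_0/4$, and use $\|S-G\|\le C\kappa r$ otherwise. In both cases,
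$$S(y)-S(x)=G(y)-G(x)+O(\kappa r^\nu s).$$
Let $P_S^\perp$ and $P_G^\perp$ project off the columns of $S(x)$ and $G(x)$. They differ by $O(r)$. Hence
$$\Delta:=P_S^\perp\{S(y)-S(x)\}=P_G^\perp J(y)\nabla h(y)^{-1}+O(\kappa r^\nu s).$$
By Assumption 5 and Lemma 1, the first term has norm at least $c\kappa s$. It dominates for small $r$. The upper bounds follow from the Lipschitz bound on $S$. ∎

**Lemma 4.** *(i) With probability tending to one, $\mathcal U_d$ lies within $Cb$ of $h_d(\Omega_d)$ and contains $B(h_d(x^*),2r)$, where $x^*$ is the center of the ball in Assumption 2.*

*(ii) For all $d,\ell$,*
$$\sup_{\|f\|_{C^\beta}\le1}\int_{\mathcal U_d}|\hat f_{d\ell}-f\circ\chi_d|=O_{\mathbb P}(\zeta).$$

*Proof.* For non-pilot periods write $Z_t=\bar Z_t+\eta_t$, where $\eta_t=\widehat M\varepsilon_t^{(1)}$ and $|\bar Z_t-h_d(F_t)|\le\delta$. Given the pilot data and the splits, the $\eta_t$ are independent and centered, with sub-Gaussian norm $O(N^{-1/2})$. With probability tending to one,
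$$\max_t|\eta_t|\le\bar\eta:=C\sqrt{\log T/N}=o(b).$$
This proves the first part of (i).

For small $r$, every cell meeting $B(h_d(x^*),2r)$ lies in $h_d(B(x^*,1/(2L)))$. Divide such a cell into a large fixed number of equal subcubes. The preimage of the middle half of each subcube contains a cube of side $cb$ in $\Omega_d$. It therefore contains at least $cTb^K$ non-pilot factors.

Since $Tb^K$ grows polynomially, Hoeffding's inequality shows that each fold receives at least a third of these periods, simultaneously over all subcubes. Their codes stay in the subcube because $\delta+\bar\eta=o(b)$. Thus $\Gamma_{Ad\ell}$ dominates a constant multiple of an average of Riemann sums for $b^{-K}\int_Ap_Ap_A^\top$. This integral is a fixed positive definite matrix. The cell is therefore full when the subdivision is fine enough and $c_0$ is small.

For (ii), let $q_A$ be the Taylor polynomial of $f\circ\chi_d$ at the center of a full cell $A$, of degree $\lceil\beta\rceil-1$. If $Z_t\in A$, then $f(F_t)=q_A(\bar Z_t)+O(b^\beta+\delta)$. The fit reproduces $q_A$, so the integral in (ii) is at most
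$$C(b^\beta+\delta)+\frac CT\sum_{A\text{ full}}\Big|\sum_{t\in\mathcal T_{d\ell}}1\{Z_t\in A\}\,p_A(Z_t)\{q_A(Z_t)-q_A(\bar Z_t)\}\Big|.$$

Replace each summand by $1\{\bar Z_t\in A\}\,p_A(\bar Z_t)\nabla q_A(\bar Z_t)\eta_t$. The error for period $t$ is $O(\bar\eta^2/b)$ if $Z_t$ and $\bar Z_t$ share a cell, and $O(\bar\eta)$ otherwise. In the second case $\bar Z_t$ is within $\bar\eta$ of a cell boundary. The random offset makes the expected number of such periods $O(T\bar\eta/b)$. The replacement therefore costs $O_{\mathbb P}(\bar\eta^2/b)$, uniformly in $f$.

The entries of $\nabla q_A$ are linear combinations of those of $p_A$, with bounded coefficients. What remains is thus at most
$$\frac CT\sum_{\text{all }A}\Big|\sum_{t\in\mathcal T_{d\ell}}1\{\bar Z_t\in A\}\,p_A(\bar Z_t)\otimes p_A(\bar Z_t)\otimes\eta_t\Big|,$$
which does not involve $f$. Let $n_A$ count the $\bar Z_t$ in $A$. Only $O(b^{-K})$ cells have $n_A>0$. By Cauchy–Schwarz, the conditional expectation of the last display is at most
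$$\frac CT\sum_A\sqrt{n_A/N}\le C(NTb^K)^{-1/2}.$$
Together with (S.2), this proves (ii). ∎

**Lemma 5.** *Condition as in Appendix A.3.*

*(i) For all $d,d'$, the function $\langle E_{d1}(z),E_{d'2}(z')\rangle$ and its gradient are uniformly $O_{\mathbb P}(1/(T\sqrt N))$.*

*(ii) Let $U(\vartheta)$ be nonrandom and indexed by a subset of $\mathbb R^K$ of bounded diameter. If its norm and $\nu$-Hölder constant in $\|\cdot\|$ are at most $\rho$, then*
$$\sup_{\vartheta,z}|\langle U(\vartheta),E_{d\ell}(z)\rangle|=O_{\mathbb P}(\rho/\sqrt{NT}).$$

*Proof.* Each $E_{d\ell}$ is smooth and supported in a ball of bounded radius. Its rows are centered and independent across units and folds. Every derivative of fixed order has entries of variance $O(1/T)$.

Each derivative of the product in (i) therefore has second moment $O(1/(NT^2))$. On bounded balls in $\mathbb R^{2K}$, the Sobolev space $H^{K+2}$ embeds in $C^1$. This proves (i).

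The process in (ii) has sub-Gaussian norm $O(\rho/\sqrt{NT})$. Its increments have sub-Gaussian norm at most $C\rho(NT)^{-1/2}(|\vartheta-\vartheta'|^\nu+|z-z'|)$. The index set has bounded diameter and fixed dimension, so Dudley's entropy bound proves (ii). ∎
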